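# The limits of Elliott's trick for Littlewood's software reliability model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which statistics of the hidden execution path have a finite-dimensional filter in Littlewood's model with $n$ modules. The failure rates of the modules and the initial probabilities are positive, and statistics grow at most exponentially with the number of transfers. A filter has a continuous state and a Lipschitz output, which includes the state estimate. The answer depends on the graph of the transfers that can fail. If this graph has no directed cycle, any non-linear filter of dimension $d$ can be replaced by a linear filter of order at most $n^{d+1}$, and the base $n$ cannot be lowered in general. If it has a directed cycle, linearization fails, and every bounded functional of the failure times is the conditional expectation of some statistic. When no transfer fails and the rates are distinct, we determine all the statistics with a finite-dimensional filter: they are exactly those to which Elliott's trick applies.

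**Keywords:** Filtering, Hidden Markov process, Point process, Zakai form, Lower bound.

## 1 Introduction

A filter-based estimation procedure needs conditional expectations that can be updated with a fixed amount of memory. We study when this is possible in the model of [Littlewood, 1975], which has three ingredients:

- Control moves among $n\ge2$ modules according to a Markov chain $X$ with initial law $x_0$. The rate of transfer from $i$ to $j$ is $Q(j,i)$.
- While it runs, module $i$ produces failures at Poisson rate $\mu(i)$.
- Each transfer from $i$ to $j$ produces a failure with probability $\mu(j,i)$.

These failure mechanisms are independent given $X$, and only the failure times are observed. They form a Markovian arrival process with matrices
$$
\begin{aligned}
D_0(j,i)&=Q(j,i)(1-\mu(j,i)), & D_1(j,i)&=Q(j,i)\mu(j,i)\qquad(j\ne i),\\
D_0(i,i)&=Q(i,i)-\mu(i), & D_1(i,i)&=\mu(i).
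\end{aligned}
$$
The *fault graph* has an arc $i\to j$ when $j\neq i$ and $D_1(j,i)>0$. If it has no arc, the failures form a Markov-modulated Poisson process.

Finite-dimensional filters for the sojourn times and transition counts of this model were derived in [Ledoux, 2005]; see also [Ledoux, 2007]. The method is Elliott's trick [Elliott *et al.*, 1995], which has a precursor in [Zeitouni and Dembo, 1988]. One filters the product of the statistic with $X_t$, and the unnormalized conditional expectations then obey a closed linear recursion. This leaves open whether a truly non-linear construction could handle further statistics, or handle the same ones in much smaller dimension.

The aim of this paper is to answer both questions, for positive $\mu(i)$ and $x_0(i)$ and for the statistics and filters defined in Section 2.

If the fault graph is acyclic, non-linear filters handle no further statistics, and they save at most an exponential in the dimension (Theorem 1). An exponential saving does occur (Theorem 2). One directed cycle destroys this rigidity, however small the transfer failure probabilities are (Theorem 3).

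For distinct rates and no transfer failures, we describe all the statistics that have a finite-dimensional filter (Theorem 4). Under the same assumptions we treat the semi-Markov model of [Littlewood, 1979], with an irreducible architecture and a bounded execution time density for each module. It has a finite-dimensional state filter exactly when these densities are matrix-exponential.

The closest earlier result we know is that of [Asmussen and Bladt, 1999]. They characterize the point processes whose conditional laws span a finite-dimensional vector space. Linearity is a hypothesis there and a conclusion here. Non-linear filters for white noise observations have been studied through Lie algebras [Brockett and Clark, 1980], which give non-existence results for smooth filters in particular models [Hazewinkel *et al.*, 1983]. In discrete time, finite-dimensional filters for the whole conditional law are tied to exponential families [Ferrante and Runggaldier, 1990].

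In realization theory, the Hankel rank governs linear realizations and the Lie rank governs non-linear ones [Fliess, 1974, Fliess, 1983]. In general the second can be finite while the first is infinite. Theorem 1 may be read as a bound on the first in terms of the second. We borrow the Hankel construction from that theory. The use of the Borsuk–Ulam theorem against continuous encodings comes from [DeVore *et al.*, 1989].

## 2 Finite-dimensional filters and linear filters

### Main notation and conventions

- Except in Remark 2, $\mu(i)>0$ and $x_0(i)>0$ for all $i$. Module $i$ is identified with the basis vector $e_i$ of $\mathbb R^n$.
- The rates are *multiplicatively independent* if $\prod_i\mu(i)^{k_i}=1$ with $k\in\mathbb Z^n$ forces $k=0$. This holds for almost all rates.
- A *record* on an interval is a finite multiset $w$ of its points. Its size is $|w|$, and $w+v$ is the sum of two multisets. A record is *simple* if its points are distinct and interior.
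- $W_t$ is the record of failures on $[0,t]$. We write $dw$ for Lebesgue measure on the ordered points of a record, summed over all sizes, with unit mass at $\emptyset$.
- A function of records on $[0,t]$ is *Lipschitz* if it is Lipschitz on $[0,t]^K$ for each size $K$. The constant may depend on $K$ and $t$.
- A measurable function of a piece of the path of $X$ is *tame* if it is bounded by $C^{1+J}$ for some $C$, where $J$ is the number of jumps of that piece.
- An *execution statistic* is a family $H=(H_t)$ of tame functions of $(X_u)_{u\le t}$, with values in a fixed Euclidean space. Examples are $X_t$, the sojourn time $\mathcal O^{(i)}_t$ in module $i$, and the number of transfers from $i$ to $j$.
- We write $\widehat H_t(w)=\mathbb E[H_t\mid W_t=w]$.

### 2.1 Basic material on the failure/execution processes

Let $y$ be a path on $[0,t]$ and let $S$ be a subset of its jump times $\tau$. Put
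$$
\pi_S(y)=x_0(y_0)\,e^{\int_0^tD_0(y_u,y_u)du}\prod_{\tau\in S}D_1(y_\tau,y_{\tau-})\prod_{\tau\notin S}D_0(y_\tau,y_{\tau-}).
$$
Sorting the failures according to whether a transfer caused them gives $\mathbb E[H_t\phi(W_t)]=\int F_t^H(w)\phi(w)\,dw$ for bounded $\phi$, where
$$
F^H_t(w)=\sum_{S\subset w}\int H_t(y)\,\pi_S(y)\prod_{u\in w\setminus S}\mu(y_u)\;d_Sy.\tag{1}
$$
The integral is over the paths that jump at every point of $S$. The symbol $d_Sy$ sums over the number of further jumps and the sequence of modules, and integrates over the ordered times of the further jumps.

The likelihood is $L_t=F^1_t$, and $\widehat H_t=F_t^H/L_t$. For $w=\{t_1\le\dots\le t_K\}$,
$$
F^X_t(w)=e^{D_0(t-t_K)}D_1\cdots D_1e^{D_0t_1}x_0,\qquad L_t=\mathbf 1^\top F_t^X.\tag{2}
$$
These functions are Lipschitz, and $0<L_t(w)\le C^{1+|w|}$ on all records.

If there are no transfer failures, (1) becomes
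$$
F_t^H(w)=\mathbb E\Big[H_t\,e^{-\int_0^t\mu(X_u)du}\prod_{u\in w}\mu(X_u)\Big].\tag{3}
$$
This is Lipschitz for every tame $H_t$, because $\mathbb E[C^{J};\ X\text{ jumps in }[u,u']]=O(u'-u)$.

Let $a_u$ be the operator that inserts a failure at time $u$, that is, $(a_uF)(w)=F(w+\{u\})$. These operators commute. Put
$$
\chi(T)=\prod_{i=1}^n(T-\mu(i)).
$$
Let $\mathcal E_t$ be the space of Lipschitz functions $F$ of records on $[0,t]$ such that $\chi(a_u)F=0$ for all $u\in[0,t]$.

**Lemma 1** *Suppose that the fault graph is acyclic. If $H_t$ is tame and real-valued and $F^H_t$ has a Lipschitz version, then this version belongs to $\mathcal E_t$.*

*Proof.* Number the modules so that each arc of the fault graph increases the index. Let $u_1<\dots<u_n$, and let $w$ have no point in $[u_1,u_n]$. For almost all such data, (1) gives
$$
\prod_{k=1}^n(a_{u_k}-\mu(k))F^H_t(w)=\sum_{S}\int H_t(y)\pi_S(y)\prod_{u\in w\setminus S}\mu(y_u)\prod_{k:\,u_k\notin S}\big(\mu(y_{u_k})-\mu(k)\big)\,d_Sy,
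$$
where $S$ ranges over the subsets of $w+\{u_1,\dots,u_n\}$.

Consider a path whose jumps in $[u_1,u_n]$ all belong to $S$, and suppose that its integrand is non-zero. Put $i_k=y_{u_k-}$ and $i_{n+1}=y_{u_n}$. If $u_k\in S$, then $i_{k+1}>i_k$. If $u_k\notin S$, then $i_{k+1}=i_k\ne k$. In both cases $i_k\ge k$ implies $i_{k+1}\ge k+1$. Hence $i_{n+1}\ge n+1$, which is impossible.

So only paths with a further jump in $[u_1,u_n]$ contribute. By tameness, those with $j$ further jumps in all contribute at most $C^{j+1}(u_n-u_1)t^{j-1}/(j-1)!$, where $C$ does not depend on the positions of the points. The left side is therefore $O(u_n-u_1)$.

By continuity this bound has no exceptional null set. Letting all the $u_k$ tend to $u$ gives $\chi(a_u)F_t^H(w)=0$ on a dense set of pairs $(u,w)$, hence everywhere. ∎

**Lemma 2** *Suppose that there are no transfer failures and that the rates are distinct. If $\psi$ is an integrable function of $(X_u)_{u\le s}$ and the function $F_s^\psi$ given by (3) vanishes, then $\psi=0$ almost surely.*

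*Proof.* Each indicator $\mathbf 1_{\{X_u=i\}}$ is a polynomial in $\mu(X_u)$. So $\psi\, e^{-\int_0^s\mu(X_u)du}$ has zero integral over every cylinder event. ∎

### 2.2 Filters and their dimension

**Definition 1** An execution statistic $H$ has a *filter of dimension $d$* if the following hold.

a) Each $\widehat H_t$ has a Lipschitz version, which is the one used below.

b) For every $s>0$ and $K$, there is a continuous map $z_{s,K}$ from the simple records of size $K$ on $[0,s]$ to $\mathbb R^d$ such that $z_{s,K}(w)=z_{s,K}(w')$ implies
$$
(\widehat X_t,\widehat H_t)(w+v)=(\widehat X_t,\widehat H_t)(w'+v)
$$
for all $t\ge s$ and all simple records $v$ on $[s,t]$.

This covers differential equations in $\mathbb R^d$ driven by the failures, with Lipschitz coefficients and output. The definition itself asks for no equation, and it does not charge for the clock or the failure count. Without transfer failures, condition a) is automatic by (3).

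**Definition 2** $H$ has a *linear filter of order $R$* if there are Lipschitz functions $\sigma_t$ with values in $\mathbb R^R$ and matrices $M_{s,t}(v)$, $\Lambda_t$ such that
$$
\sigma_t(w+v)=M_{s,t}(v)\,\sigma_s(w),\qquad (F^X_t,F^H_t)=\Lambda_t\sigma_t
$$
for $0<s\le t$, all records $w$ on $[0,s]$ and all simple records $v$ on $[s,t]$.

This is an integrated Zakai form with time-dependent coefficients. It is in particular a filter of dimension $R$. Our main tool goes in the opposite direction.

**Proposition 1** *Let $V$ be a subspace of $\mathcal E_s$ containing a function $L>0$. Suppose that for each $K$ there is a continuous map $z_K$, from the simple records of size $K$ to $\mathbb R^d$, on whose fibres all the ratios $F/L$, $F\in V$, are constant. Then*
$$\dim V\le n^{d+1}.$$
*If the rates are multiplicatively independent, then also $\dim V\le2^{d+n-1}$.*

*Proof.* The hypothesis restricts the effect of moving failures. We turn this into a restriction on the effect of changing their multiplicities, and then count dimensions.

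It is enough to treat finite-dimensional $V$. Let $\mathbf F=(F_1,\dots,F_R)$ be a basis with $F_1=L$.

Let $\mathcal A=\mathbb R[T]/(\chi)$, an algebra of dimension $n$. For $b\in[0,s]^m$, $g\in\mathcal A^m$ and $F\in V$, put
$$
F[b;g]=\big(g_1(a_{b_1})\cdots g_m(a_{b_m})F\big)(\emptyset).
$$
This is well defined because $F\in\mathcal E_s$. It is multilinear in $g$ and Lipschitz in $b$. For $g_l=T^{k_l}$, it is the value of $F$ on the record with $k_l$ failures at each $b_l$.

The roots of $\chi$ are positive, so Hermite interpolation of the logarithm gives $\ell\in\mathcal A$ with $e^\ell=T$. We prove the two bounds together, with
$$
(\Gamma,D)=(\mathbb R\ell,\ d+1)\ \text{ in the first case},\qquad(\Gamma,D)=(\mathcal A,\ d+n-1)\ \text{ in the second}.
$$
We need the following fact.

$(*)$ *A polynomial function on $\mathcal A^m$ that vanishes at $(T^{k_1},\dots,T^{k_m})$ for all positive integers $k_l$ vanishes on $(e^\Gamma)^m$.*

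It suffices to treat a polynomial $P$ of one argument. In the first case, $P(e^{\xi\ell})$ is a finite combination of functions $\xi^je^{c\xi}$ with real $c$. It has finitely many real zeros unless it vanishes identically. In the second case, evaluation at the rates identifies $\mathcal A$ with $\mathbb R^n$. Distinct monomials evaluated at $T^k$ give geometric sequences with distinct ratios, so $P=0$.

*Step 1: moving $d+1$ groups of failures.* Fix $b$. For $u=(u_0,\dots,u_d)$ and $g'\in\mathcal A^{d+1}$, put $\Phi(u)=\mathbf F[b,u;g,g']$. By Rademacher's theorem and multilinearity, there is a set $U\subset(0,s)^{d+1}$ of full measure on which $\Phi$ is differentiable for all $g,g'$. We may assume that the coordinates of each $u\in U$ differ from one another and from the $b_l$. We claim that
$$
\Phi\wedge\partial_0\Phi\wedge\dots\wedge\partial_d\Phi=0\quad\text{on }U\tag{4}
$$
whenever all entries of $g$ and $g'$ lie in $e^\Gamma$.

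The left side is polynomial in $(g,g')$. By $(*)$ we may take all entries to be positive powers of $T$. Then $\Phi(u)=\mathbf F(w(u))$ for a record $w(u)$ of fixed size $K$.

If (4) fails at $u$, the map $\Psi(u)=(\mathbf F/L)(w(u))$ has an injective differential there. Hence, for some small $\delta>0$,
$$
\min_{|\omega|=1}|\Psi(u+\delta\omega)-\Psi(u-\delta\omega)|>0 .
$$
Move the $K$ points of $w(u+\delta\omega)$ by small shifts, independent of $\omega$, so that they become distinct and interior. This gives a continuous family of simple records $w_\omega$, indexed by the unit sphere of $\mathbb R^{d+1}$. By uniform continuity, $(\mathbf F/L)(w_\omega)\neq(\mathbf F/L)(w_{-\omega})$ for all $\omega$. But the Borsuk–Ulam theorem gives an $\omega$ with $z_K(w_\omega)=z_K(w_{-\omega})$. This contradiction proves (4).

*Step 2: from positions to multiplicities.* Fix $g\in(e^\Gamma)^m$. For $h\in\Gamma$ and $r\in[0,s]$, put $c_h(r)=\mathbf F[b,r;g,h]$.

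Take $g_j'=e^{\varepsilon h_j}=1+\varepsilon h_j+O(\varepsilon^2)$ with $h_j\in\Gamma$, and expand by multilinearity. A term in which $g'_j$ is replaced by $1$ does not depend on $u_j$. Therefore
$$
\Phi=\mathbf F[b;g]+O(\varepsilon),\qquad\partial_j\Phi=\varepsilon\,c_{h_j}'(u_j)+O(\varepsilon^2).
$$
The coefficient of $\varepsilon^{d+1}$ in (4) gives
$$
\mathbf F[b;g]\wedge c'_{h_0}(u_0)\wedge\dots\wedge c'_{h_d}(u_d)=0,\qquad u\in U.
$$
The functions $c_h$ are Lipschitz, so integration over $\prod_j[0,r_j]$ yields
$$
\mathbf F[b;g]\wedge\bigwedge_{j=0}^d\big(c_{h_j}(r_j)-c_{h_j}(0)\big)=0
$$
for all $h_j$ and $r_j$.

Suppose that $\mathbf F[b;g]\ne0$, and work modulo this vector. The increments $c_h(r)-c_h(0)$ span at most $d$ dimensions. The vectors $c_h(0)$ add at most one dimension in the first case. They add at most $n-1$ in the second, because $c_1(0)=\mathbf F[b;g]$. Thus
$$
\dim\big(\operatorname{span}\{c_h(r):h\in\Gamma,\ r\in[0,s]\}\bmod\mathbf F[b;g]\big)\le D.\tag{5}
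$$

*Step 3: counting.* Choose $R$ records at which $\mathbf F$ takes linearly independent values, and let $b$ list all their points. For $F\in V$, the function $\widetilde F(\gamma)=F[b;e^{\gamma_1},\dots,e^{\gamma_m}]$ is analytic on $\Gamma^m$. Its values include those of $F$ on the chosen records. So $F=0$ as soon as $\widetilde F$ vanishes on a non-empty open set.

Since $\widetilde L(0)=L(\emptyset)>0$, the map $\Theta=\widetilde{\mathbf F}/\widetilde L$ is defined near $0$. The derivative of $\widetilde{\mathbf F}$ with respect to $\gamma_l$ in the direction $h$ is $c_h(b_l)$. By (5), $\Theta$ has rank at most $D$.

As coordinates on $\Gamma^m$, take the numbers $\xi_l$ with $\gamma_l=\xi_l\ell$ in the first case, and the values $\gamma_l(\mu(i))$ in the second. Choose a point $\gamma^*$ where $\Theta$ has its maximal rank $\rho\le D$, and $\rho$ coordinates whose partial derivatives are independent there. Let $\Sigma$ be the slice through $\gamma^*$ on which all other coordinates are frozen.

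By the constant rank theorem, each point near $\gamma^*$ has the same image under $\Theta$ as some point of $\Sigma$. So if $\widetilde F$ vanishes on $\Sigma$, it vanishes near $\gamma^*$, and $F=0$. Hence $F\mapsto\widetilde F|_\Sigma$ is injective.

By multilinearity, these restrictions lie in a tensor product of $\rho$ spaces of functions of one variable $\xi$. In the first case each space is spanned by the $n$ coordinates of $e^{\xi\ell}$. In the second it is spanned by $1$ and $e^\xi$. Therefore $R\le n^D$ or $R\le2^D$, respectively. ∎

### 2.3 The results

**Theorem 1** *Suppose that the fault graph is acyclic, and let the execution statistic $H$ have a filter of dimension $d$.*

*i) $H$ has a linear filter of order at most $n^{d+1}$.*

*ii) If the rates are multiplicatively independent, $H$ has a linear filter of order at most $2^{d+n-1}$.*

**Remark 1** *As a lower bound, this reads $d\ge\log_nR-1$, where $R$ is the least order of a linear filter. If there is no linear filter, there is no finite-dimensional filter at all.*

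*Proof.* Let $V_s$ be the span of the functions
$$
w\mapsto F_t^G(w+v)
$$
of records on $[0,s]$. Here $G$ is a coordinate of $(X,H)$, $t\ge s$, and $v$ is a simple record on $[s,t]$. By Lemma 1, $V_s\subset\mathcal E_s$, and by (2), $L_s\in V_s$. Moreover,
$$
\frac{F_t^G(w+v)}{L_s(w)}=\widehat G_t(w+v)\,\frac{L_t(w+v)}{L_s(w)}.\tag{6}
$$
By (2), the last ratio is a linear function of $\widehat X_s(w)$. So (6) is constant on the fibres of $z_{s,K}$, and Proposition 1 bounds $\dim V_s$ as stated.

Let $\sigma_s$ list a basis of $V_s$, padded with zeros. If $F\in V_t$ and $v$ is simple on $[s,t]$, then $F(\cdot+v)\in V_s$. This gives $M_{s,t}(v)$. The coordinates of $(F^X_t,F^H_t)$ belong to $V_t$, which gives $\Lambda_t$. ∎

For fixed $n$, both bounds are attained up to a factor independent of $d$.

**Theorem 2** *Suppose that there are no transfer failures, and let $m\ge1$. There is a bounded execution statistic with a filter of dimension $m+n^2+n$ whose linear filters all have order at least*

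*i) $2^m$, if $Q$ is irreducible and the rates are distinct;*

*ii) $n^m$, if $\mu(i)=2^i$ and $X$ is the Ehrenfest chain, with $Q(i+1,i)=n-i$ and $Q(i-1,i)=i-1$.*

*Proof.* Let $I=\{1,2\}$ in case i) and $I=\{1,\dots,n\}$ in case ii). Let $E_l$ be the event that module 1 is active at times $0,2,\dots,2l$. Put $H_t=0$ for $t<2m$. For $t\ge2m$, let $H_t$ have the coordinates
$$
\psi_c=e^{\int_0^{2m}\mu(X_u)du}\,\mathbf 1_{E_m}\prod_{k=1}^m\mathbf 1_{\{X_{2k-1}=c_k\}},\qquad c\in I^m.
$$
They are supported by disjoint events of positive probability. By Lemma 2, the functions $F_{2m}^{\psi_c}$ are linearly independent. So any linear filter has order at least $|I|^m$.

To build the non-linear filter, put
$$
p_k(i)=\mathbb E\Big[\mathbf 1_{\{X_{2k-1}=i,\ X_{2k}=1\}}\prod_{u\in w\cap(2k-2,2k]}\mu(X_u)\,\Big|\,X_{2k-2}=1\Big],\qquad\eta_k=\frac{p_k(2)}{p_k(1)}.
$$
The ratio $\eta_k$ is continuous in $w$, since a failure entering the interval at an endpoint multiplies both terms by $\mu(1)$.

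This ratio determines $p_k(i)/p_k(1)$ for every $i\in I$. In case i) this is clear. In case ii), the index of the active module is one plus the sum of $n-1$ independent copies of a $\{0,1\}$-valued chain, and $\mu(X_u)$ factorizes over these copies. Thus $p_k(i)$ is proportional to $\binom{n-1}{i-1}\alpha^{i-1}$ for some $\alpha>0$, and $\eta_k=(n-1)\alpha$.

At time $s$, put $l=\min(m,\lfloor s/2\rfloor)$ and $s'=\min(s,2l+1)$. For $c\in I^l$, let
$$
\zeta^c_{ij}=e^{\int_0^{\min(s,2m)}\mu(X_u)du}\,\mathbf 1_{E_l}\,\mathbf 1_{\{X_{s'}=i,\ X_s=j\}}\prod_{k=1}^l\mathbf 1_{\{X_{2k-1}=c_k\}}.
$$
Store $\eta_1,\dots,\eta_l$, the vector $\widehat X_s$, and the $n^2$ conditional expectations $\widehat\zeta^{\,(1,\dots,1)}_{ij}$ given $W_s$. By (3) and the Markov property,
$$
\widehat\zeta^{\,c}_{ij}=\widehat\zeta^{\,(1,\dots,1)}_{ij}\prod_{k\le l}p_k(c_k)/p_k(1).
$$
For $t\ge s$, each coordinate of $H_t$ is a sum of variables $\zeta_{ij}^c$ multiplied by functions of $(X_u)_{s\le u\le t}$. The Markov property at $s$ then shows that the stored numbers determine $(F^X_t,F^H_t)(w+v)/L_s(w)$. Hence they determine $(\widehat X_t,\widehat H_t)(w+v)$. ∎

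We now show that acyclicity is necessary in Theorem 1.

**Theorem 3** *Suppose that the fault graph has a directed cycle.*

*i) Let $G_t$ be any measurable functions of records with $|G_t(w)|\le C_t^{1+|w|}$. There is an execution statistic $H$ with $\mathbb E[H_t\mid W_t]=G_t(W_t)$ for every $t$.*

*ii) There is a real execution statistic, with each $H_t$ bounded, that has a filter of dimension $n+1$ and no linear filter.*

*Proof.* Let module 1 lie on a simple directed cycle, and write $i^+$ for the successor of $i$ on it. Put $\beta(i)=D_0(i^+,i)/D_1(i^+,i)$. Let $\Omega_t$ be the set of paths on $[0,t]$ that start in module 1 and follow the cycle.

For a bounded measurable function $f$, put $H^f_t=0$ outside $\Omega_t$. On $\Omega_t$, put
$$
H_t^f(y)=\frac1{x_0(1)}\prod_{\tau}\frac{f(\tau)-\mu(y_{\tau-})}{D_1(y_\tau,y_{\tau-})}\;\exp\Big(-\int_0^t\big[D_0(y_u,y_u)+\beta(y_u)(f(u)-\mu(y_u))\big]du\Big),\tag{7}
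$$
where $\tau$ runs over the jump times. This function is tame.

Multiplying $\pi_S$ by $H^f_t$ replaces $x_0$ by $e_1$. It also replaces $D_0,D_1$ by signed, time-dependent matrices indexed by the cycle, whose only possibly non-zero entries at time $u$ are
$$
\widetilde D_1(i,i)=\mu(i),\quad\widetilde D_1(i^+,i)=f(u)-\mu(i),\quad\widetilde D_0(i^+,i)=-\widetilde D_0(i,i)=\beta(i)(f(u)-\mu(i)).
$$
So (1) is the absolutely convergent path expansion of
$$
\mathbf 1^\top P(t,t_K)\widetilde D_1(t_K)\cdots\widetilde D_1(t_1)P(t_1,0)e_1,
$$
where $P$ is the propagator of $\widetilde D_0$. Since $\mathbf 1^\top\widetilde D_0=0$ and $\mathbf 1^\top\widetilde D_1(u)=f(u)\mathbf 1^\top$, we obtain
$$
F_t^{H^f}(w)=\prod_{u\in w}f(u).\tag{8}
$$

i) Expanding (7) in $f$ gives $H_t^f(y)=\int\prod_{u\in v}f(u)\,\kappa_y(dv)$ for a signed measure $\kappa_y$ on records. Up to a scalar depending on $y$, it is the convolution, for addition of records, of the measures $\delta_{\{\tau\}}-\mu(y_{\tau-})\delta_\emptyset$ and the measure $\prod_{u\in v}(-\beta(y_u))\,dv$. Hence $\int C^{|v|}\,|\kappa_y|(dv)$ is tame for every $C$, and so is
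$$
H_t(y)=\int G_t(v)L_t(v)\,\kappa_y(dv).
$$

Let $\phi$ be bounded and supported by the records of one size. Consider the signed measure
$$
\nu(dv)=\mathbb E[\phi(W_t)\kappa_X(dv)]-\phi(v)\,dv.
$$
Its total variation integrates every $C^{|v|}$. By (8), $\nu$ annihilates $\prod_{u\in v}f(u)$ for every bounded $f$. Replacing $f$ by its scalar multiples separates the sizes of $v$, and polarization then gives $\nu=0$. Integrating $G_tL_t$ against $\nu$ yields $\mathbb E[H_t\phi(W_t)]=\mathbb E[G_t(W_t)\phi(W_t)]$.

ii) Take $f_\xi(u)=\mu(1)\exp(\xi e^{-u})$ for $0\le\xi\le\varepsilon$. In (7), a jump from module 1 contributes a factor $O(\varepsilon)$, and the other jumps contribute bounded factors. For small $\varepsilon$, each full turn of the cycle therefore contributes at most 1 in absolute value. So $H_t=\int_0^\varepsilon H_t^{f_\xi}d\xi$ is bounded for each $t$. By (8),
$$
F_t^H(w)=\mu(1)^{|w|}\int_0^\varepsilon e^{\xi\theta(w)}d\xi,\qquad\theta(w)=\sum_{u\in w}e^{-u}.
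$$
Thus $(F^X_s(w),\theta(w))$ is a filter of dimension $n+1$.

A linear filter would put all the functions $w\mapsto F_2^H(w+v)$, with $w$ on $[0,1]$ and $v$ simple on $[1,2]$, in a finite-dimensional space. Take $w$ and $v$ of size one. The functions
$$
x\mapsto\int_0^\varepsilon e^{\xi(x+x')}d\xi\tag{9}
$$
for distinct $x'$ are linearly independent on every interval, by uniqueness of the Laplace transform. This is a contradiction. ∎

**Remark 2** *Theorem 1 also needs the rates to be positive.*

Take $n=2$, $Q$ irreducible, $\mu(1)=1$, $\mu(2)=0$, and no transfer failures. For $\xi\in[0,1]$, let $q_\xi(x)=e^{\xi x^2}$. Let $k_\xi$ be the continuous solution of the Volterra equation $k_\xi+k_\xi*q_\xi'=q_\xi''$, so that $q_\xi=1+1*k_\xi*q_\xi$. Put
$$
H_t=\frac{\mathbf 1_{\{X_0=X_t=1\}}}{x_0(1)}\,e^{-\int_0^tD_0(X_u,X_u)du}\int_0^1\prod_{x}\frac{k_\xi(x)}{Q(1,2)Q(2,1)}\,d\xi,
$$
where $x$ runs over the lengths of the visits to module 2. This statistic is tame.

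In (1), each gap of length $x$ that $w$ cuts in $[0,t]$ contributes $q_\xi(x)$. So $F^H_t(w)=\int_0^1e^{\xi Z}d\xi$, where $Z$ is the sum of the squared gaps. The vector $F^X_s$, the last failure time and the sum of the squared completed gaps form a filter of dimension 4. There is no linear filter: take $s=1$, $w=\{u,1/2\}$ and $v=\emptyset$, vary $u$ and $t$, and use (9).

Finally, we translate Theorem 1 into conditions on the hidden process.

**Theorem 4** *Suppose that there are no transfer failures and that the rates are distinct.*

*i) An execution statistic $H$ has a finite-dimensional filter if and only if there is an $R$ with the following property. For each $s>0$ there are tame real functions $A_1,\dots,A_R$ of $(X_u)_{u\le s}$ such that, for every $t\ge s$,*
$$
H_t=\sum_{j=1}^RA_jB_{j,t}\quad\text{a.s.},\tag{10}
$$
*where the $B_{j,t}$ are tame functions of $(X_u)_{s\le u\le t}$. A filter of dimension $d$ gives $R\le n^{d+1}$. Conversely, (10) gives the filter $(\widehat X_s,\widehat{A_1X_s},\dots,\widehat{A_RX_s})$.*

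*ii) Let $Q$ be irreducible and let $\varphi$ be continuous on $[0,\infty)$. Then $\varphi(\mathcal O_t^{(i)})$ has a finite-dimensional filter if and only if $\varphi$ is an exponential polynomial, that is, $\varphi(x)=p^\top e^{xM}q$ for some matrix $M$ and vectors $p,q$.*

*iii) Let $X$ instead be semi-Markov, started at the beginning of a visit, with an irreducible embedded chain without loops. Suppose that the execution time of each module $i$ has a bounded density and survival function $S_i$, independently of the next module. Then $X$ has a finite-dimensional filter if and only if every $S_i$ is an exponential polynomial.*

*Proof.* i) For a record $v$ on $[s,t]$, put $Y_v=e^{-\int_s^t\mu(X_u)du}\prod_{u\in v}\mu(X_u)$. If (10) holds, then (3) and the Markov property give
$$
F_t^H(w+v)=\sum_{i,j}F_s^{A_j\mathbf 1_{\{X_s=i\}}}(w)\;\mathbb E[B_{j,t}Y_v\mid X_s=i].
$$
This is Elliott's trick, and it yields the stated filter.

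Conversely, suppose that $H$ has a filter of dimension $d$, and let $\mathcal F_s=\sigma(X_u,u\le s)$. Let $\mathcal U_s$ be the span of the variables $\psi=\mathbb E[G_tY_v\mid\mathcal F_s]$, with $G,t,v$ as in the proof of Theorem 1. Since $F^\psi_s=F_t^G(\cdot+v)\in V_s$, Lemma 2 gives $\dim\mathcal U_s\le n^{d+1}$. We claim that for $t>s$ and every bounded function $B$ of $(X_u)_{s\le u\le t}$,
$$
\mathbb E[G_tB\mid\mathcal F_s]\in\mathcal U_s.\tag{11}
$$
The functions $B$ that satisfy (11) form a vector space closed under bounded almost sure convergence. It contains $Y_v$ for simple $v$. It then contains $Y_v$ for all $v$, because $X$ almost surely has no jump at a given time. The products $Y_v/Y_\emptyset$ form a multiplicative class that generates $\sigma(X_u,s\le u\le t)$. The monotone class theorem gives (11).

Let $(A_j)$ be a basis of $\mathcal U_s$. These variables are tame by the Markov property. For $t=s$, (10) holds because $G_s\in\mathcal U_s$.

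For $t>s$, work conditionally on $X_s=i$, so that the past $y$ and the future $y'$ are independent. Keep a maximal subfamily of the $A_j$ that is linearly independent on this event. Choose bounded functions $A_j^*$ of the past with $\mathbb E[A_jA_k^*\mid X_s=i]=\delta_{jk}$, and set
$$
B_{j,t}(y')=\int G_t(y,y')A_j^*(y)\,\mathbb P(dy\mid X_s=i).
$$
Set $B_{j,t}=0$ on this event for the discarded indices. These functions are tame.

Let $Z=G_t-\sum_jA_jB_{j,t}$. By (11), for bounded $B$ the variable $\mathbb E[ZB\mid\mathcal F_s]$ is a combination of the retained $A_j$ on this event. It is orthogonal to every $A_k^*$, so it vanishes. Thus $Z$ is orthogonal to all products of bounded functions of the past and of the future, and $Z=0$.

ii) If $\varphi$ is an exponential polynomial, then $\mathcal O^{(i)}_t=\mathcal O^{(i)}_s+(\mathcal O^{(i)}_t-\mathcal O^{(i)}_s)$ gives (10).

Conversely, given $X_s=i$, these two summands are independent, with supports $[0,s]$ and $[0,t-s]$. By (10) and continuity, all minors of size $R+1$ of the kernel $\varphi(x+x')$ vanish on $[0,s]\times[0,t-s]$. Since $s$ and $t$ are arbitrary, the translates of $\varphi$ span a finite-dimensional space. Translation acts on it as a continuous semigroup, hence as $e^{xM}$. Evaluation at $0$ gives the result.

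iii) Formula (3) and Lemma 2 do not use the Markov property. The mean number of jumps in $[u,u']$ is locally $O(u'-u)$, because the densities are bounded. So (3) belongs to $\mathcal E_t$ for every bounded statistic.

Put $\widehat\lambda_t=\sum_i\mu(i)\widehat X_t(i)$. By (3), $L_t$ is multiplied by $\widehat\lambda_{t-}$ at a failure and has logarithmic derivative $-\widehat\lambda_t$ between failures. A filter for $X$ therefore still determines the ratio (6). Proposition 1 and the proof of (11) now apply. They show that, for each $s$, the variables
$$
\mathbb P(X=i\text{ on }[s,s+x']\mid\mathcal F_s)=\mathbf 1_{\{X_s=i\}}\frac{S_i(\alpha_s+x')}{S_i(\alpha_s)},\qquad x'>0,\tag{12}
$$
span at most $n^{d+1}$ dimensions. Here $\alpha_s$ is the age of the current visit.

A return to module $i$ involves at least two execution times, and the convolution of two bounded densities is continuous. So the support of the return time contains an interval, and the support of the mean measure of entries into $i$ contains a half-line $[t_0,\infty)$. On $\{X_s=i\}$, the support of $\alpha_s$ thus contains every $x\in[0,s-t_0)$ with $S_i(x)>0$. The rows of the kernel $S_i(x+x')$ with $S_i(x)=0$ vanish. Letting $s\to\infty$, this kernel has rank at most $n^{d+1}$, and we conclude as in ii).

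The converse is the rational arrival process case of [Asmussen and Bladt, 1999]. Directly, the conditional law of the future given $\mathcal F_s$ is linear in the variables (12). If the $S_i$ are exponential polynomials, a fixed finite number of these variables span them all. Their conditional expectations given $W_s$ form a filter. ∎

## 3 Conclusion

For positive failure rates and initial probabilities, every finite-dimensional filter of an execution statistic can be linearized exactly when the fault graph is acyclic. The cost is at most exponential in the dimension, and this growth is attained. In the Markov-modulated case with distinct rates, the method used in [Ledoux, 2005] already reaches every execution statistic that has a finite-dimensional filter. For an irreducible architecture, even the time $(\mathcal O^{(i)}_t-c)^+$ spent in a module beyond a budget $c>0$ has none.

These results concern exact filters and do not limit approximate ones. Two questions remain open. The first is the classification when some modules have zero failure rate, where Remark 2 shows that the fault graph is no longer enough. The second is whether the exponential gap of Theorem 2, which uses prescribed sampling times, also occurs for time-homogeneous filters.

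## References

- [Asmussen and Bladt, 1999] S. Asmussen and M. Bladt. Point processes with finite-dimensional conditional probabilities. *Stochastic Processes and their Applications*, 82:127–142, 1999.
- [Brockett and Clark, 1980] R.W. Brockett and J.M.C. Clark. The geometry of the conditional density equation. In *Analysis and Optimization of Stochastic Systems*. Academic Press, 1980.
- [DeVore *et al.*, 1989] R.A. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63:469–478, 1989.
- [Elliott *et al.*, 1995] R.J. Elliott, L. Aggoun, and J.B. Moore. *Hidden Markov Models*. Springer, 1995.
- [Ferrante and Runggaldier, 1990] M. Ferrante and W.J. Runggaldier. On necessary conditions for the existence of finite-dimensional filters in discrete time. *Systems & Control Letters*, 14:63–69, 1990.
- [Fliess, 1974] M. Fliess. Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées*, 53:197–222, 1974.
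- [Fliess, 1983] M. Fliess. Réalisation locale des systèmes non linéaires, algèbres de Lie filtrées transitives et séries génératrices non commutatives. *Inventiones Mathematicae*, 71:521–537, 1983.
- [Hazewinkel *et al.*, 1983] M. Hazewinkel, S.I. Marcus, and H.J. Sussmann. Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems & Control Letters*, 3:331–340, 1983.
- [Ledoux, 2005] J. Ledoux. Towards a filter-based EM-algorithm for parameter estimation of Littlewood's software reliability model. In *Applied Stochastic Models and Data Analysis*, Brest, 2005.
- [Ledoux, 2007] J. Ledoux. Filtering and the EM-algorithm for the Markovian arrival process. *Communications in Statistics – Theory and Methods*, 36:2577–2593, 2007.
- [Littlewood, 1975] B. Littlewood. A reliability model for systems with Markov structure. *Applied Statistics*, 24:172–177, 1975.
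- [Littlewood, 1979] B. Littlewood. Software reliability model for modular program structure. *IEEE Transactions on Reliability*, 28:241–246, 1979.
- [Zeitouni and Dembo, 1988] O. Zeitouni and A. Dembo. Exact filters for the estimation of the number of transitions of finite-state continuous-time Markov processes. *IEEE Transactions on Information Theory*, 34:890–893, 1988.
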